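\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mathpazo}
\usepackage[margin=25mm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BP}{{\rm BP}}
\newcommand{\MB}{{\rm MB}}
\newcommand{\TD}{{\rm TD}}
\newcommand{\HD}{{\rm HD}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\Cone}{{\rm Cone}}
\setlist[enumerate]{label={\rm(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Breakdown properties of optimal transport maps: metric spaces,
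sharp conditions on the cost and explosion rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gonz\'alez-Sanz and Avella Medina (2026) proved that, for convex costs on
$\R^d$ satisfying the conditions of Gangbo and McCann, the optimal transport
map evaluated at $u$ breaks down at the Tukey depth of $u$ in the reference
measure $Q$. They left the case of metric spaces open. We show that the
breakdown point is the least $Q$-mass of a horoball through $u$. This holds
for every superlinear convex function of the distance and every absolutely
continuous $Q$, on any complete noncompact Riemannian manifold and on a large
class of geodesic spaces. We also strengthen the Euclidean theorem in two
ways. First, we identify all the convex costs for which it is true: in
dimension $d\geq2$, superlinear growth and the cone condition are necessary
and sufficient. Second, for power costs, regular references and compact
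supports, we compute the rate and the constant with which the maximum bias
explodes at the breakdown point.
\end{abstract}

{\small\noindent\emph{MSC2020 subject classifications. Primary:} 62G35, 62R20,
49Q22.}

\section{Introduction}

Given a reference probability measure $Q$ and a target $P$ on a metric space
$(\M,\rho)$, the Monge problem with cost $c$ is
\begin{equation}\label{eq:Monge}\tag{MP}
\inf_{T:\,T\#Q=P}\int_\M c(x,T(x))\,dQ(x),
\end{equation}
where $T\#Q$ is the image of $Q$ under $T$. The values $T(u)$ of its solution
serve as quantiles of $P$, both in $\R^d$ \citep{CGHH,HBCM} and on Riemannian
manifolds \citep{HL}. We study how much contamination of $P$ these values can
withstand.

The need for a robustness theory of optimal transport was pointed out by
\citet{Ronchetti}. For the quadratic cost on $\R^d$, \citet{AG} and \citet{PP}
independently found that the breakdown point of $T(u)$ is given by the Tukey
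depth of $u$ in $Q$. \citet[Theorem~2.4]{GA} extended this identity to the
costs $h(x-y)$ of \citet{GM}, for which $h$ is strictly convex, is superlinear
and satisfies a cone condition. Theirs is the closest work to ours.
Infinitesimal contamination has since been treated by \citet{GSWA}.

In their final remarks, \citet{GA} propose the breakdown point for the cost
$\rho^2$ as a definition of depth in metric spaces. They ask whether different
metrics can give the same depth, and whether it agrees with the metric Tukey
depth of \citet{DL}. Their lower bound rests on Euclidean cones and does not
indicate what the answer should be.

We improve their theorem in three directions. Theorem~\ref{thm:metric}
computes the breakdown point on geodesic spaces, where horoballs take the place
of halfspaces, and answers both questions. One consequence is that curvature
limits robustness: among Hadamard manifolds, only Euclidean space admits a
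transport quantile with breakdown point $1/2$ for a reference density with full
support. Theorem~\ref{thm:convex} determines exactly which convex costs on
$\R^d$ lead to the Tukey depth. Strict convexity can be dropped, and the other
two conditions are necessary. In particular, for a Huber-type cost the
breakdown point can be arbitrarily small at any prescribed point.
Theorem~\ref{thm:rate} describes how breakdown happens for the cost
$\|x-y\|^p$. The threshold is the same for all $p>1$ and all $P$, but the
behavior of the maximum bias near it changes at $p=2$. To our knowledge this
last result is new for the quadratic cost as well.

Horospheres were recently used to define a depth on Hadamard manifolds by
\citet{JCM}, with no transport problem involved. We compare the two
constructions in Remark~\ref{rem:depths}. Explosion rates of maximum bias
curves were studied for classical robust estimators by \citet{BMRZ}.

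\section{Main results}

\subsection{Background in optimal transportation}

Throughout, $(\M,\rho)$ is unbounded and proper, meaning that closed balls are
compact, and $c:\M\times\M\to[0,\infty)$ is continuous. A function
$f:\M\to\R\cup\{-\infty\}$, not identically $-\infty$, is \emph{$c$-concave} if
$f=\inf_{(y,t)\in\mathcal T}\{c(\cdot,y)-t\}$ for a nonempty set
$\mathcal T\subset\M\times\R$. Its \emph{$c$-superdifferential} $\partial^cf$
is the closed set of pairs $(x,y)$ such that
\begin{equation}\label{eq:superdiff}
f(x')\leq f(x)+c(x',y)-c(x,y)\qquad\text{for all }x'\in\M .
\end{equation}
For such a pair $f(x)$ is finite, and we write $y\in\partial^cf(x)$. We call a
$c$-concave $f$ a \emph{potential from $Q$ to $P$} if some coupling of $Q$ and
$P$ is concentrated on $\partial^cf$. A set is \emph{$c$-cyclically monotone}
if $\sum_ic(x_i,y_i)\leq\sum_ic(x_i,y_{\sigma(i)})$ for every finite family of
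its points $(x_i,y_i)$ and every permutation $\sigma$. Every
$c$-superdifferential has this property. Potentials exist without moment
assumptions, by Steps 1--3 in the proof of Theorem~5.10 of \citet{Villani},
which give the following statement.

\begin{theorem}\label{thm:existence}
Any two probability measures on $\M$ have a coupling with $c$-cyclically
monotone support. The support of any such coupling is contained in
$\partial^cf$ for some $c$-concave $f$.
\end{theorem}

On $\R^d$ we write $\|\cdot\|$ for the Euclidean norm and $\Leb_d$ for the
Lebesgue measure. For $c(x,y)=h(x-y)$ with $h:\R^d\to[0,\infty)$, the
conditions of \citet{GM} are the following.
\begin{enumerate}[label={\rm(A\arabic*)}]
\item\label{A1} $h$ is strictly convex.
\item\label{A2} For every $r>0$ and $\theta\in(0,\pi)$, and every $w$ of large
enough norm, there is $v\in\mathbb S^{d-1}$ such that $h\leq h(w)$ on
$w+\Cone(r,\theta,v)$, where
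\[
\Cone(r,\theta,v)=\{x:\|x\|\cos(\theta/2)\leq\langle v,x\rangle\leq r\}.
\]
\item\label{A3} $h(w)/\|w\|\to\infty$ as $\|w\|\to\infty$.
\end{enumerate}
They hold for $h=\|\cdot\|^p/p$ with $p>1$.

\begin{theorem}[\citealp{GM}]\label{thm:GM}
Assume \ref{A1}--\ref{A3} and $Q\ll\Leb_d$. Then exactly one coupling of $Q$
and $P$ has $c$-cyclically monotone support. It is induced by a map, the Monge
map from $Q$ to $P$, which solves \eqref{eq:Monge} when the optimal cost is
finite.
\end{theorem}

\subsection{Breakdown point in metric spaces}

A Monge map is defined only almost everywhere. Following \citet{GA}, we take
its value at $u$ to be the set $\partial^cf(u)$, where $f$ is a potential. This
makes sense even when the transport is not unique or splits mass.

\begin{definition}
The \emph{maximum bias} at $u$ under contamination of level $\eps\in(0,1)$ is
\[
\MB(\eps)=\sup_f\ \sup_{y\in\partial^cf(u)}\rho(u,y),
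\]
where $f$ ranges over the potentials from $Q$ to $(1-\eps)P+\eps\mu$ and $\mu$
over all probability measures. The inner supremum is $+\infty$ if
$\partial^cf(u)=\emptyset$. The \emph{breakdown point} is
\[
\BP(u;Q,P)=\inf\{\eps\in(0,1):\MB(\eps)=\infty\},\qquad\inf\emptyset=1 .
\]
\end{definition}

Under the assumptions of Theorem~\ref{thm:GM} this is the breakdown point of
\citet{GA}, whose upper bound also counts an empty value as breakdown. None of
our results changes if the bias is measured from another fixed point in place
of $u$.

For $z\in\M$ put $b_z=\rho(\cdot,z)-\rho(u,z)$. Let $\mathcal F_u$ be the set
of locally uniform limits of sequences $b_{z_n}$ with $\rho(u,z_n)\to\infty$.
Its elements are the \emph{horofunctions} \citep{Gromov} that vanish at $u$.
The functions $b_z$ are $1$-Lipschitz, so every such sequence has a convergent
subsequence by the Arzel\`a--Ascoli theorem. The set $\{b\leq0\}$ is a
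\emph{horoball} through $u$, and $\{b=0\}$ is a \emph{horosphere}. We define
the \emph{horoball depth} and its lower version by
\[
\HD(u;Q)=\inf_{b\in\mathcal F_u}Q(b\leq0),\qquad
\HD^-(u;Q)=\inf_{b\in\mathcal F_u}Q(b<0).
\]
In Euclidean space the horoballs through $u$ are the halfspaces
$H_v=\{x:\langle v,x-u\rangle\geq0\}$, so $\HD$ is the depth of \citet{Tukey},
\[
\TD(u;Q)=\inf_{v\in\mathbb S^{d-1}}Q(H_v).
\]

Let $\B_r(x)$ denote the open ball. A Borel measure $\mathfrak m$ is
\emph{locally doubling} if balls have positive finite measure and, for every
bounded set $A$, the ratio $\mathfrak m(\B_{2r}(x))/\mathfrak m(\B_r(x))$ is
bounded over $x\in A$ and $0<r\leq1$. The space is \emph{geodesic} if any two
points are joined by a curve whose length is their distance. Examples with both
properties include every complete connected Riemannian manifold with its
volume, every finite-dimensional normed space and every Carnot group.

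\begin{theorem}\label{thm:metric}
Let $c(x,y)=\ell(\rho(x,y))$, where $\ell:[0,\infty)\to[0,\infty)$ is
continuous and convex and $\ell(r)/r\to\infty$ as $r\to\infty$. For all $Q$,
$P$ and $u$,
\begin{equation}\label{eq:sandwich}
\HD^-(u;Q)\leq\BP(u;Q,P)\leq\HD(u;Q).
\end{equation}
If $\M$ is geodesic and $Q$ is absolutely continuous with respect to a locally
doubling measure, then
\[
\BP(u;Q,P)=\HD(u;Q).
\]
\end{theorem}

\begin{remark}[The choice of the value at $u$]
If $\HD^-(u;Q)>0$, then $\partial^cf(u)$ is never empty
(Lemma~\ref{lem:lower}). If $\eps>\HD(u;Q)$, a contaminating point mass moves
all of $\partial^cf(u)$ far away, for every potential $f$
(Lemma~\ref{lem:upper}). At points of positive lower depth, the theorem is
therefore valid for every rule that selects a potential and a value.
\end{remark}

\begin{remark}[The role of the metric]
Let $\rho$ be induced by a norm $N$ on $\R^d$. If $N$ is differentiable away
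from the origin, the horofunctions are $\langle\nabla N(w),\cdot-u\rangle$ with
$w\neq0$. All such norms therefore give the Tukey depth. For the maximum norm
the horofunctions are
\[
x\mapsto\max_i\{\sigma_i(x_i-u_i)-a_i\},\qquad
\sigma_i=\pm1,\quad a_i\in[0,\infty],\quad\min_ia_i=0 .
\]
Then $\HD(u;Q)$ is the least mass of an orthant with vertex $u$. For a standard
Gaussian reference, the breakdown point of the median $u=0$ falls from $1/2$ to
$2^{-d}$.
\end{remark}

The next result shows the effect of curvature. A Hadamard manifold is a
complete, simply connected Riemannian manifold of nonpositive sectional
curvature, and $\mathbb H^d$ is the hyperbolic space of curvature $-1$. The
metric Tukey depth of \citet{DL} is the infimum of
$Q(\{x:\rho(x,x_1)\leq\rho(x,x_2)\})$ over all $x_1\neq x_2$ with
$\rho(u,x_1)\leq\rho(u,x_2)$.

\begin{corollary}\label{cor:Hadamard}
Let $\M$ be a Hadamard manifold of dimension $d\geq2$, let $Q$ be absolutely
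continuous with respect to the volume, and let $c$ be as in
Theorem~\ref{thm:metric}.
\begin{enumerate}
\item We have $\BP(u;Q,P)\leq1/2$. If $\supp(Q)=\M$ and equality holds at some
$u$, then $\M$ is isometric to $\R^d$.
\item If $\M=\mathbb H^d$ and $\supp(Q)=\M$, then at every $u$ the breakdown
point is strictly smaller than the metric Tukey depth.
\item If $\M=\mathbb H^3$, then
\[
\BP(u;Q,P)\leq\int\frac{dQ(x)}{1+e^{\rho(u,x)}},
\]
with equality when $Q$ is invariant under the rotations about $u$.
\end{enumerate}
\end{corollary}

Part (i) applies, for example, to positive definite matrices of size at least
two with the affine-invariant metric. There, a reference density with full
support never gives breakdown point $1/2$.

\begin{remark}[Other depths]\label{rem:depths}
The horospherical depth of \citet{JCM} is $\inf_bQ(b\geq0)$, which uses the
other side of each horosphere. They prove that its maximum is at least
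$1/(d+1)$. The breakdown point obeys no such bound: by (iii), it tends to zero
uniformly in $u$ when $Q$ is uniform on a ball of $\mathbb H^3$ of growing
radius. In their Section~3.2, the same authors consider and set aside the
two-sided variant $\inf_b\min\{Q(b\geq0),Q(b\leq0)\}$. On Hadamard manifolds
this variant equals $\HD$, by \eqref{eq:Busemann} below. Part (ii) also applies
to the anchored halfspace depth, which coincides with the metric Tukey depth on
$\mathbb H^d$ \citep[Theorem~4.1]{LP}.
\end{remark}

\subsection{Breakdown point for convex costs}

We return to $\R^d$. The theorem of \citet{GA} states that \ref{A1}--\ref{A3}
imply assertion (ii) below.

\begin{theorem}\label{thm:convex}
Let $d\geq2$, let $h:\R^d\to[0,\infty)$ be convex and let $c(x,y)=h(x-y)$. The
following are equivalent.
\begin{enumerate}
\item $h$ satisfies \ref{A2} and \ref{A3}.
\item $\BP(u;Q,P)=\TD(u;Q)$ for all $Q\ll\Leb_d$, all $P$ and all $u$.
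\item For the standard Gaussian $Q$, we have $\BP(0;Q,P)\geq1/2$ for every
finitely supported $P$.
\end{enumerate}
Moreover, if \ref{A3} fails, then for every $Q\ll\Leb_d$, $u\in\R^d$ and
$\eps\in(0,1)$ there is a finitely supported $P$ with $\BP(u;Q,P)\leq\eps$.
\end{theorem}

\begin{remark}[Costs of linear growth]
The last assertion covers the Huber loss, $\sqrt{1+\|\cdot\|^2}$ and
$\|\cdot\|$. With such costs the breakdown point can also exceed the Tukey
depth. Take $h=\|\cdot\|$, $Q\ll\Leb_d$ and $P=\delta_u$. Potentials are
$1$-Lipschitz, so $u\in\partial^cf(u)$. If $\partial^cf(u)$ contained some
$z\neq u$, then by \eqref{eq:mono} below every $x$ sent to $u$ would satisfy
$\|x-u\|+\|u-z\|\leq\|x-z\|$. These points lie on a ray, which cannot carry
mass $1-\eps$. Hence $\BP(u;Q,\delta_u)=1$.
\end{remark}

\subsection{Explosion rate of the maximum bias}

Let $d\geq2$ and $c(x,y)=\|x-y\|^p/p$ with $p>1$. We assume the following.
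\begin{enumerate}[label={\rm(B\arabic*)}]
\item\label{B1} The set $\Omega=\supp(Q)$ is compact and convex, and
$u\in{\rm int}(\Omega)$. The measure $Q$ has a density $q$ that is positive and
continuous on ${\rm int}(\Omega)\setminus\{u\}$, and
$q(x)\leq C\|x-u\|^{1-d}$ for some $C$.
\item\label{B2} The set $Y=\supp(P)$ is compact.
\end{enumerate}
Condition \ref{B1} covers uniform references on convex bodies. It also covers
the median for the spherical uniform reference of \citet{HBCM}, whose density
on the unit ball is proportional to $\|x\|^{1-d}$. Condition \ref{B2} covers
every empirical target.

Put $\tau=\TD(u;Q)\in(0,1/2]$, and let
$V=\{v\in\mathbb S^{d-1}:Q(H_v)=\tau\}$, which is nonempty by continuity. For a
unit vector $v$ set $\Omega_v=\Omega\cap H_{-v}$ and
$\Sigma_v=\Omega_v\cap H_v$. Let $T_v$ be the Monge map from
$Q(\cdot\,|\,\Omega_v)$ to $P$. Let $g_v$ be its Kantorovich potential, that
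is, the unique Lipschitz function on $\Omega_v$ with
\begin{equation}\label{eq:gv}
g_v(u)=0,\qquad\nabla g_v(x)=\nabla_xc(x,T_v(x))\quad\text{for a.e. }x\in\Omega_v .
\end{equation}
Define $\alpha=\min\{1,p-1\}$ and
\[
\kappa_v=\int_{\Sigma_v}\Big(\tfrac12\|x-u\|^2\,{\bf 1}_{p\geq2}
-g_v(x)\,{\bf 1}_{p\leq2}\Big)q(x)\,d\Leb_{d-1}(x),\qquad
\kappa=\sup_{v\in V}\kappa_v .
\]

\begin{theorem}\label{thm:rate}
Under \ref{B1} and \ref{B2}, the constant $\kappa$ is finite and
\[
\lim_{\eps\uparrow\tau}\,(\tau-\eps)\,\MB(\eps)^\alpha=\max\{\kappa,0\}.
\]
If $\kappa<0$, then $\MB(\tau)<\infty$.
\end{theorem}

\begin{remark}[The three regimes]
For $p>2$ we always have $\kappa>0$, and $\MB(\eps)\sim\kappa/(\tau-\eps)$ with
a constant that depends on neither $p$ nor $P$. For the median with spherical
uniform reference this reads
\[
\MB(\eps)\sim\frac{\Gamma(d/2)}{4\sqrt\pi\,\Gamma((d-1)/2)}\cdot\frac1{1/2-\eps}.
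\]
For $p=2$, the function integrated against $q$ is the convex potential of
$T_v-u$, so the target enters the constant. For $p<2$ both signs occur. If $P$
is the image of $Q(\cdot\,|\,\Omega_v)$ under $x\mapsto2x-u$ for some $v\in V$,
then $g_v=-\|\cdot-u\|^p/p$. In that case $\kappa>0$ and the bias grows at the
faster rate $(\tau-\eps)^{-1/(p-1)}$. If $P=\delta_u$, then
$g_v=\|\cdot-u\|^p/p$ for all $v$ and $\kappa<0$. The bias is then bounded on
$(0,\tau]$ and infinite beyond $\tau$.
\end{remark}

The proof of Theorem~\ref{thm:rate} is given in Appendix~\ref{app:rate}.

\section{Proof of the main results}

After fixing notation we state two technical lemmas. We then prove a lower and
an upper bound that are valid for every continuous cost, and deduce
Theorems~\ref{thm:metric} and~\ref{thm:convex}.

The point $u$ is fixed, and $z\to\infty$ means $\rho(u,z)\to\infty$. We
normalize the cost by
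\[
c_y(x)=c(x,y)-c(u,y).
\]
Two applications of \eqref{eq:superdiff} give
\begin{equation}\label{eq:mono}
y\in\partial^cf(x),\quad z\in\partial^cf(u)\qquad\Longrightarrow\qquad
c_y(x)\leq f(x)-f(u)\leq c_z(x).
\end{equation}
Our bounds are expressed through
\[
D^-=\inf_{t>0}\liminf_{z\to\infty}Q(c_z<-t),\qquad
D^+=\sup_{t>0}\liminf_{z\to\infty}Q(c_z\leq t).
\]
For a convex $h$ on $\R^d$, we write $\partial h$ for its subdifferential and
$h^*$ for its convex conjugate.

\subsection{Two technical lemmas}

The following lemmas will show that $D^-=D^+$ in our two settings. They are
proved in Appendix~\ref{app:technical}.

\begin{lemma}\label{lem:horosphere}
If $\M$ is geodesic and $\mathfrak m$ is locally doubling, then
$\mathfrak m(b=0)=0$ for every $b\in\mathcal F_u$.
\end{lemma}

\begin{lemma}\label{lem:steep}
Let $c(x,y)=h(x-y)$ with $h$ convex and satisfying \ref{A3}, and let
$Q\ll\Leb_d$. Then $Q(|c_z|\leq t)\to0$ as $z\to\infty$, for every $t>0$.
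\end{lemma}

\subsection{Bounds for a continuous cost}

The lower bound compares the value at $u$ directly with the uncontaminated part
of the transport. It uses no linear structure and no regularity of the
potentials.

\begin{lemma}[Lower bound]\label{lem:lower}
If $D^->0$, then $\partial^cf(u)\neq\emptyset$ for every potential $f$ from $Q$
to any target. If $0<\eps<D^-$, then $\MB(\eps)<\infty$. In particular,
$\BP(u;Q,P)\geq D^-$.
\end{lemma}

\begin{proof}
Write $f=\inf_{\mathcal T}\{c(\cdot,y)-t\}$. Choose $(y_k,t_k)\in\mathcal T$
such that $a_k=c(u,y_k)-t_k$ is nonincreasing with limit $f(u)$. Then
$f\leq c_{y_k}+a_k$. If $\{y_k\}$ were unbounded, we would have
\[
Q(f<a_1-t)\geq\limsup_kQ(c_{y_k}<-t)\geq D^-\qquad\text{for all }t>0 .
\]
This is impossible, because a potential is finite $Q$-a.e. Hence $\{y_k\}$ has
a limit point $y$, and $f\leq c_y+f(u)$. As $f\not\equiv-\infty$, the value
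$f(u)$ is finite and $y\in\partial^cf(u)$.

Now choose $\delta>0$ with $\eps+2\delta<D^-$, a compact set $K$ with
$Q(K)\geq1-\delta$ and $P(K)\geq1-\delta$, and $t>0$ with $c_y(x)\geq-t$ for
all $x,y\in K$. Let $f$ be a potential from $Q$ to $(1-\eps)P+\eps\mu$, with
coupling $\pi$, and let $z\in\partial^cf(u)$. By \eqref{eq:mono}, every
$(x,y)\in\partial^cf\cap(K\times K)$ satisfies $c_z(x)\geq-t$. Therefore
\[
Q(c_z<-t)\leq1-\pi(K\times K)\leq\eps+2\delta .
\]
Since $\eps+2\delta<D^-$, the points $z$ satisfying this inequality form a
bounded set. That set depends on neither $\mu$ nor $f$.
\end{proof}

For the upper bound we adapt the argument of \citet{GA}, which combines a
contaminating point mass with two-point monotonicity.

\begin{lemma}[Upper bound]\label{lem:upper}
Let $D^+<\eps<1$ and $r>0$. There is $z\in\M$ such that
$\partial^cf(u)\cap\B_r(u)=\emptyset$ for every potential $f$ from $Q$ to
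$(1-\eps)P+\eps\delta_z$. In particular, $\BP(u;Q,P)\leq D^+$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $D^++2\delta<\eps$ and a compact set $K$ with
$Q(K)\geq1-\delta$. Choose $t>0$ such that $c_y(x)\leq t$ for $x\in K$ and
$y\in\B_r(u)$. By the definition of $D^+$, there is $z$ with
$Q(c_z\leq t)<D^++\delta$. Let $f$ be a potential from $Q$ to
$(1-\eps)P+\eps\delta_z$; one exists by Theorem~\ref{thm:existence}. The closed
set $\{x:z\in\partial^cf(x)\}$ has $Q$-mass at least $\eps$, so it contains a
point $x\in K$ with $c_z(x)>t$. If $y\in\partial^cf(u)$, then \eqref{eq:mono},
with the roles of $y$ and $z$ exchanged, gives $c_y(x)\geq c_z(x)>t$. Hence
$y\notin\B_r(u)$.
\end{proof}

\subsection{Metric spaces}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Suppose that $R_n=\rho(u,z_n)\to\infty$ and $b_{z_n}\to b$. We have
\[
c_{z_n}(x)=\ell(R_n+b_{z_n}(x))-\ell(R_n),
\]
and the slope of $\ell$ tends to $+\infty$ by convexity and superlinearity.
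Thus $c_{z_n}(x)\to-\infty$ if $b(x)<0$, and $c_{z_n}(x)\to+\infty$ if
$b(x)>0$. By Fatou's lemma, for every $t>0$,
\begin{equation}\label{eq:Fatou}
\liminf_nQ(c_{z_n}<-t)\geq Q(b<0),\qquad
\limsup_nQ(c_{z_n}\leq t)\leq Q(b\leq0).
\end{equation}
Every sequence $z_n\to\infty$ has a subsequence along which $b_{z_n}$
converges, so the first inequality in \eqref{eq:Fatou} gives
$D^-\geq\HD^-(u;Q)$. Every $b\in\mathcal F_u$ arises from some sequence, so the
second gives $D^+\leq\HD(u;Q)$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} now
yield \eqref{eq:sandwich}. Under the additional assumptions, its two ends
coincide by Lemma~\ref{lem:horosphere}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Hadamard}]
For a unit vector $v\in T_u\M$ let $\gamma_v(t)=\exp_u(tv)$. The set
$\mathcal F_u$ consists of the Busemann functions
$\beta_v=\lim_{t\to\infty}b_{\gamma_v(t)}$. Each $\beta_v$ is convex and
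continuously differentiable, and $-\nabla\beta_v(x)$ is the initial velocity of
the unit-speed ray from $x$ asymptotic to $\gamma_v$; see
\citet[Chapter~II.8]{BH} and \citet{HI}. Convexity and $\nabla\beta_v(u)=-v$
give
\begin{equation}\label{eq:Busemann}
\beta_v(\exp_uw)\geq-\langle v,w\rangle,\qquad\text{and hence}\qquad
\beta_v+\beta_{-v}\geq0 .
\end{equation}
In this proof put $H_v=\exp_u\{w:\langle v,w\rangle\geq0\}$. Then
$\{\beta_v\leq0\}\subset H_v$ and $Q(H_v)+Q(H_{-v})=1$.

(i) The last two relations give $\HD(u;Q)\leq1/2$. If equality holds, then
$Q(\beta_v\leq0)=Q(H_v)=1/2$ for every $v$. The open set
${\rm int}(H_v)\cap\{\beta_v>0\}$ is then $Q$-null, and so it is empty when
$\supp(Q)=\M$. Thus $\beta_v\leq0$ on $H_v$.

Take $w\neq0$ orthogonal to $v$, and let $x=\exp_uw\in H_v\cap H_{-v}$. By
\eqref{eq:Busemann}, $x$ minimizes $\beta_v+\beta_{-v}$, so
$\nabla\beta_v(x)=-\nabla\beta_{-v}(x)$. The rays from $x$ asymptotic to
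$\gamma_v$ and $\gamma_{-v}$ therefore form a geodesic line at bounded distance
from $\gamma_v$. By the flat strip theorem \citep[Theorem~II.2.13]{BH}, the
convex hull of the two lines is isometric to a Euclidean strip. The segment
from $u$ to $x$ crosses this strip at a right angle, so $\exp_u$ maps
$\{sv+tw:s\in\R,\ 0\leq t\leq1\}$ isometrically onto it. Any two tangent
vectors belong to a set of this form, for a suitable choice of $v$ and $w$.
Hence $\exp_u$ is an isometry.

(ii) Write $x=\exp_u(r\omega)$ and $x_i=\exp_u(r_i\omega_i)$ with unit vectors
$\omega$ and $\omega_i$. The hyperbolic law of cosines reads
\[
\cosh\rho(x,x_i)=\cosh r\cosh r_i-\langle\omega,\omega_i\rangle\sinh r\sinh r_i .
\]
It gives $\beta_v(x)=\log(\cosh r-\langle v,\omega\rangle\sinh r)$, so that for
$x\neq u$,
\begin{equation}\label{eq:hyp}
\beta_v(x)\leq0\quad\Longleftrightarrow\quad\langle v,\omega\rangle\geq\tanh(r/2).
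\end{equation}
It also shows that, if $x_1\neq x_2$ and $r_1\leq r_2$, then
$\{\rho(\cdot,x_1)\leq\rho(\cdot,x_2)\}$ contains $H_v$, where $v$ is the
direction of $\omega_1\sinh r_1-\omega_2\sinh r_2$. The metric Tukey depth is
therefore at least $\min_vQ(H_v)$. This minimum is attained at some $v_0$, by
continuity. By \eqref{eq:hyp}, the set $H_{v_0}\setminus\{\beta_{v_0}\leq0\}$
has nonempty interior. Hence $Q(H_{v_0})>Q(\beta_{v_0}\leq0)\geq\HD(u;Q)$.

(iii) If $v$ is uniform on $\mathbb S^2$, then $\langle v,\omega\rangle$ is
uniform on $[-1,1]$. The event \eqref{eq:hyp} then has probability
$(1-\tanh(r/2))/2=1/(1+e^r)$. By Fubini's theorem, the integral in (iii) is the
average of $Q(\beta_v\leq0)$ over $v$. This average is at least $\HD(u;Q)$,
with equality when $Q(\beta_v\leq0)$ does not depend on $v$.
\end{proof}

\subsection{Convex costs}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
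By translation we may take $u=0$. Let $C_z=\{x:h(x-z)\leq h(-z)\}$, a convex
set containing $0$. Under \ref{A3}, Lemmas~\ref{lem:steep}, \ref{lem:lower}
and~\ref{lem:upper} give
\begin{equation}\label{eq:sublevel}
\BP(0;Q,P)=\liminf_{z\to\infty}Q(C_z).
\end{equation}
Clearly (ii) implies (iii). We prove the remaining claims in three steps.

\medskip\noindent
\emph{Step 1: (i) implies (ii).}
Fix $v\in\mathbb S^{d-1}$. By \ref{A3}, the function
$h+n\langle v,\cdot\rangle$ has a minimizer $w_n$, and $-nv\in\partial h(w_n)$.
Subgradients are bounded on bounded sets, so $\|w_n\|\to\infty$. From
$h(w_n+x)-h(w_n)\geq-n\langle v,x\rangle$ we get $C_{-w_n}\subset H_v$. Thus
\eqref{eq:sublevel} is at most $\TD(0;Q)$.

By \ref{A2}, it is at least $\inf_vQ(\Cone(r,\theta,v))$ for all $r$ and
$\theta$. For fixed $R$, the Lebesgue measure of
$\B_R(0)\cap H_v\setminus\Cone(r,\theta,v)$ does not depend on $v$, and it
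tends to zero as $r\to\infty$ and $\theta\to\pi$. Since $Q\ll\Leb_d$, it
follows that $Q(\Cone(r,\theta,v))\to Q(H_v)$ uniformly in $v$. This
proves~(ii).

\medskip\noindent
\emph{Step 2: the last assertion.}
Suppose that \ref{A3} fails, and consider the nonempty convex set
$S=\{h^*<\infty\}$. We have
\begin{equation}\label{eq:biconj}
h(w)=\sup_{\zeta\in S}\{\langle\zeta,w\rangle-h^*(\zeta)\}.
\end{equation}
If $S=\R^d$, then $h^*$ is bounded on balls and \eqref{eq:biconj} implies
\ref{A3}. Hence $S\neq\R^d$.

If $S$ has empty interior, it lies in a hyperplane, with unit normal $e$ say.
By \eqref{eq:biconj}, $h(w+te)-h(w)$ does not depend on $w$, so $c_{te}=c_0$
for all $t\in\R$. Then $f=c_0$ is a potential from $Q$ to $\delta_0$ with
$\R e\subset\partial^cf(0)$, and $\BP(0;Q,\delta_0)=0$.

Otherwise take $a\in{\rm int}(S)$ and a nearest boundary point $\zeta_0=a+re$,
with $r>0$ and $\|e\|=1$. Every $\zeta\in\B_r(a)$ is interior to $S$, so it
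belongs to $\partial h(w)$ for some $w$
\citep[Theorems~23.4 and~23.5]{Rockafellar}. For $y=x-w$ we then have
$c_y(x)=h(w)-h(w-x)\leq\langle\zeta,x\rangle$. Minimizing over $\zeta$ gives
\begin{equation}\label{eq:infy}
\inf_yc_y(x)\leq\langle a,x\rangle-r\|x\|<\langle\zeta_0,x\rangle
\qquad\text{for all }x\notin\{-te:t\geq0\}.
\end{equation}

We claim that there are $w_n$ and $\zeta_n\in\partial h(w_n)$ with
$\|w_n\|\to\infty$ and $\zeta_n\to\zeta_0$. Start with any $\zeta_n\in\B_r(a)$
tending to $\zeta_0$, and corresponding points $w_n$. If $\{w_n\}$ is
unbounded, pass to a subsequence. If it is bounded, any limit point $w$
minimizes $h-\langle\zeta_0,\cdot\rangle$. A supporting hyperplane of $S$ at
$\zeta_0$ is tangent to $\B_r(a)$, so
$\langle\zeta,e\rangle\leq\langle\zeta_0,e\rangle$ on $S$. By
\eqref{eq:biconj}, $h(w+ne)\leq h(w)+n\langle\zeta_0,e\rangle$, and $w+ne$ is a
minimizer too. The claim then holds with $w_n=w+ne$ and $\zeta_n=\zeta_0$.
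Setting $z_n=-w_n$, we obtain
\begin{equation}\label{eq:liminf}
\liminf_nc_{z_n}(x)\geq\lim_n\langle\zeta_n,x\rangle=\langle\zeta_0,x\rangle
\qquad\text{for all }x .
\end{equation}

We now construct $P$. Let $\{y_i\}_{i\geq1}$ be dense in $\R^d$, and put
\[
F_N=\min_{i\leq N}c_{y_i},\qquad
A_N=\{x:F_N(x)<c_{z_n}(x)-1/N\ \text{ for all }n\geq N\}.
\]
The sets $A_N$ increase with $N$. By \eqref{eq:infy} and \eqref{eq:liminf} they
cover the complement of a ray, and a ray is $Q$-null because $d\geq2$. Fix $N$
with $Q(A_N)\geq1-\eps$. Let $T(x)$ be the first $y_i$ attaining the minimum
$F_N(x)$, and let $P=T\#Q(\cdot\,|\,A_N)$, which is finitely supported. For
$n\geq N$ define
\[
f_n=\min\{F_N,\ c_{z_n}-1/N\},\qquad
T_n(x)=\begin{cases}T(x)&\text{if }F_N(x)<c_{z_n}(x)-1/N,\\
z_n&\text{otherwise.}\end{cases}
\]
The function $f_n$ is $c$-concave and $T_n(x)\in\partial^cf_n(x)$ for all $x$.
Since $T_n=T$ on $A_N$, we have $T_n\#Q\geq(1-\eps)P$. Hence
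$T_n\#Q=(1-\eps)P+\eps\mu_n$ for a probability measure $\mu_n$. Finally,
$F_N(0)=c_{z_n}(0)=0$, so $T_n=z_n$ on a neighborhood of $0$. Therefore
$\MB(\eps)=\infty$.

\medskip\noindent
\emph{Step 3: (iii) implies (i).}
By Step 2, \ref{A3} holds. Suppose that \ref{A2} fails. Then there are $r$,
$\theta$ and $z_n\to\infty$ such that no $C_{z_n}$ contains a set
$\Cone(r,\theta,v)$. For large $n$ the point $-z_n$ does not minimize $h$. A
subgradient there is nonzero, so $C_{z_n}\subset H_{v_n}$ for some
$v_n\in\mathbb S^{d-1}$. We may assume that $v_n\to v$. For the standard
Gaussian $Q$ we have $Q(H_{v_n})=1/2$, while (iii) and \eqref{eq:sublevel} give
$\liminf_nQ(C_{z_n})\geq1/2$. Consequently $Q(H_v\setminus C_{z_n})\to0$, and
every ball contained in $H_v$ meets $C_{z_n}$ for large $n$.

The base $\Cone(r,\theta,v)\cap\{\langle v,\cdot\rangle=r\}$ is compact and
lies in the interior of a box contained in ${\rm int}(H_v)$. Each vertex of
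this box is a limit of points of $C_{z_n}$. By convexity, $C_{z_n}$ contains
the base for large $n$. It also contains $0$, and hence the whole cone, a
contradiction.
\end{proof}

\section{Final remarks}

In the setting of Theorem~\ref{thm:metric}, the depth proposed by \citet{GA} is
the horoball depth. It depends on the metric only through the limits of large
balls. This explains why all smooth norms give the same answer, while negative
curvature lowers it.

Some questions are not settled here. When $Q$ charges horospheres, we obtain
only the bounds \eqref{eq:sandwich}. When \ref{A3} fails, we compute the
infimum of the breakdown point over all targets, but not its value at a given
$P$. Theorem~\ref{thm:rate} does not give the order of the bias when
$\kappa=0$, and it assumes a compactly supported target. It would be useful to
know which tail conditions on $P$ preserve its conclusion.

\appendix

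\section{Explosion rate of the maximum bias}\label{app:rate}

In this appendix we prove Theorem~\ref{thm:rate}. We take $u=0$ and let
$\Lambda$ be a common Lipschitz constant on $\Omega$ of the functions
$c(\cdot,y)$, $y\in Y$. We first extract from a potential the part that
concerns $P$.

\begin{remark}\label{rem:regular}
Let $f$ be $c$-concave with $\Gamma=\partial^cf\cap(\Omega\times Y)$ nonempty,
and define
\[
G(x')=\inf_{(x,y)\in\Gamma}\{f(x)+c(x',y)-c(x,y)\},\qquad g=G-G(0).
\]
By \eqref{eq:superdiff}, $G\geq f$. Hence $G(x)=f(x)$ whenever
$(x,y)\in\Gamma$, and $\Gamma\subset\partial^cG=\partial^cg$. The functions $G$
and $g$ are $c$-concave, and they are finite and $\Lambda$-Lipschitz on
$\Omega$.

If $f$ is a potential from $Q(\cdot\,|\,\Omega_v)$ to $P$, then almost every
$x\in\Omega_v$ minimizes $c(\cdot,T_v(x))-g$. By Rademacher's theorem, $g$
satisfies \eqref{eq:gv}. Thus $g_v$ exists and is $\Lambda$-Lipschitz. It is
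unique because $\Omega_v$ is a convex body on which $q>0$ almost everywhere.
The integrand defining $\kappa_v$ is bounded in absolute value by a fixed
multiple of $\|x\|^{2-d}$, so $\kappa$ is finite.
\end{remark}

The next lemma computes the mass captured by a distant atom whose cell reaches
the origin.

\begin{lemma}\label{lem:expansion}
Let $z_n=R_nv_n$, with $R_n\to\infty$ and $v_n\to v$ in $\mathbb S^{d-1}$. Let
$g_n$ be $c$-concave functions that are $\Lambda$-Lipschitz on $\Omega$, vanish
at $0$ and converge uniformly on $\Omega$ to $g$. Put
\[
E_n=\{x\in\Omega:c_{z_n}(x)<g_n(x)\}.
\]
\begin{enumerate}
\item We have $Q(E_n\triangle H_v)\to0$.
\item Suppose also that $v\in V$, and that there are measures $\gamma_n$
concentrated on $\partial^cg_n\cap(\Omega\times Y)$ whose marginals converge
weakly to $Q|_{\Omega_v}$ and $(1-\tau)P$. Then
\[
Q(E_n)=Q(H_{v_n})-R_n^{-\alpha}(\kappa_v+o(1)).
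\]
\end{enumerate}
\end{lemma}

\begin{proof}
A point $x\in\Omega$ belongs to $E_n$ if and only if
$\|x-z_n\|^p<R_n^p+pg_n(x)$. For large $n$ the right-hand side is positive on
$\Omega$. Raising both sides to the power $2/p$ turns the condition into
$\langle v_n,x\rangle>R_n^{-\alpha}\phi_n(x)$, where
\[
\phi_n(x)=\frac{R_n^{\alpha-1}}2\|x\|^2
-\frac{R_n^{\alpha+1}}2\Big[\big(1+pR_n^{-p}g_n(x)\big)^{2/p}-1\Big].
\]
The bracket equals $2R_n^{-p}g_n(x)(1+O(R_n^{-p}))$, uniformly on $\Omega$.
Hence $|\phi_n(x)|\leq C_1\|x\|$ for a constant $C_1$, and $\phi_n$ converges
uniformly on $\Omega$ to
\[
\phi=\tfrac12\|\cdot\|^2\,{\bf 1}_{p\geq2}-g\,{\bf 1}_{p\leq2}.
\]
In particular ${\bf 1}_{E_n}\to{\bf 1}_{H_v}$ on $\Omega\setminus\Sigma_v$,
which proves (i).

Choose rotations $O_n$ tending to the identity with $O_nv=v_n$. Substitute
$x=O_n(\xi+R_n^{-\alpha}sv)$, with $\xi\in v^\perp$ and $s\in\R$. This gives
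\[
R_n^\alpha\big(Q(H_{v_n})-Q(E_n)\big)
=\int_{v^\perp}\int_\R\big({\bf 1}_{s\geq0}-{\bf 1}_{s>\phi_n(x)}\big)\,q(x)\,ds\,d\xi,
\]
where the integrand is zero for $x\notin\Omega$. Where it is nonzero, we have
$\|\xi\|\leq\|x\|\leq{\rm diam}(\Omega)$ and
$|s|\leq C_1(\|\xi\|+R_n^{-\alpha}|s|)$. For large $n$ it is therefore bounded
in absolute value by the integrable function
\[
C\|\xi\|^{1-d}\,{\bf 1}_{|s|\leq2C_1\|\xi\|}\,{\bf 1}_{\|\xi\|\leq{\rm diam}(\Omega)} .
\]
Since $0\in{\rm int}(\Omega)$, the boundary of $\Omega$ meets $v^\perp$ in an
$\Leb_{d-1}$-null set. By \ref{B1}, the integrand thus converges almost
everywhere to $({\bf 1}_{s\geq0}-{\bf 1}_{s>\phi(\xi)})q(\xi)$ for
$\xi\in\Sigma_v$, and to zero for $\xi\notin\Sigma_v$. Dominated convergence
yields
\[
R_n^\alpha\big(Q(H_{v_n})-Q(E_n)\big)\to\int_{\Sigma_v}\phi\,q\,d\Leb_{d-1}.
\]

It remains to show that $g=g_v$ on $\Omega_v$. Along a subsequence, $\gamma_n$
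converges weakly to a measure $\gamma$ on the compact set $\Omega\times Y$, and
$\gamma/(1-\tau)$ couples $Q(\cdot\,|\,\Omega_v)$ and $P$. Every
$(x,y)\in\supp(\gamma)$ is a limit of points of $\supp(\gamma_n)$. Passing to
the limit in \eqref{eq:superdiff} shows that $x$ minimizes $c(\cdot,y)-g$ over
$\Omega$. Hence $\supp(\gamma)$ is $c$-cyclically monotone, and $\gamma$ is
induced by $T_v$ by Theorem~\ref{thm:GM}. The first-order condition at the
interior points where $g$ is differentiable gives \eqref{eq:gv} for $g$.
\end{proof}

We now bound the bias from above and from below.

\begin{lemma}[Upper bound on the bias]\label{lem:biasup}
Let $\eps_n\in(0,\tau]$, let $f_n$ be a potential from $Q$ to
$(1-\eps_n)P+\eps_n\mu_n$, and let $z_n\in\partial^cf_n(0)$ with
$R_n=\|z_n\|\to\infty$. Then $\limsup_n(\tau-\eps_n)R_n^\alpha\leq\kappa$.
\end{lemma}

\begin{proof}
Let $\pi_n$ be a coupling associated with $f_n$. Multiply it by the density of
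$(1-\eps_n)P$ with respect to its second marginal. This gives a measure
$\gamma_n\leq\pi_n$ with second marginal $(1-\eps_n)P$. Let $\Gamma_n$, $G_n$
and $g_n$ be obtained from $f_n$ as in Remark~\ref{rem:regular}, so that
$\gamma_n$ is concentrated on $\Gamma_n$. Pass to a subsequence that realizes
the upper limit and along which $v_n=z_n/R_n\to v$ and $g_n$ converges
uniformly on $\Omega$.

For $(x,y)\in\Gamma_n$ we have
\[
g_n(x)=f_n(x)-G_n(0)\leq f_n(x)-f_n(0)\leq c_{z_n}(x).
\]
The first marginal $\sigma_n$ of $\gamma_n$ is therefore dominated by
$Q|_{\Omega\setminus E_n}$. Comparing masses gives
$Q(E_n)\leq\eps_n\leq\tau$. By Lemma~\ref{lem:expansion}~(i),
$Q(E_n)\to Q(H_v)\geq\tau$. Hence $v\in V$ and $\eps_n\to\tau$. The nonnegative
measure $Q|_{\Omega\setminus E_n}-\sigma_n$ has mass $\eps_n-Q(E_n)\to0$, so
$\sigma_n\to Q|_{\Omega_v}$ in total variation. Lemma~\ref{lem:expansion}~(ii)
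now gives
\[
\eps_n\geq Q(E_n)=Q(H_{v_n})-R_n^{-\alpha}(\kappa_v+o(1))
\geq\tau-R_n^{-\alpha}(\kappa+o(1)).\qedhere
\]
\end{proof}

\begin{lemma}[Lower bound on the bias]\label{lem:biaslow}
Let $v\in V$ and $0<k<\kappa_v$. Let $\eps_n\in(0,\tau)$ tend to $\tau$, and
define $R_n$ by $(\tau-\eps_n)R_n^\alpha=k$. Then $\MB(\eps_n)\geq R_n$ for all
large $n$.
\end{lemma}

\begin{proof}
Suppose that $\MB(\eps_n)<R_n$ along a subsequence, which we do not relabel.
Put $z_n=R_nv$, which lies outside $Y$ for large $n$. Let $f_n$ be a potential
from $Q$ to $(1-\eps_n)P+\eps_n\delta_{z_n}$, with coupling $\pi_n$. Define
$\Gamma_n$, $G_n$ and $g_n$ as in Remark~\ref{rem:regular}. We may assume that
$g_n$ converges uniformly on $\Omega$.

The supremum $a_n=\sup(f_n-c_{z_n})$ is attained at every $x$ with
$z_n\in\partial^cf_n(x)$. Consider the $c$-concave function
\[
\tilde f_n=\min\{G_n,\ c_{z_n}+a_n\}\geq f_n .
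\]
If $(x,y)\in\Gamma_n$, then $G_n(x)=f_n(x)$, so the first term attains the
minimum at $x$ and $y\in\partial^c\tilde f_n(x)$. If
$z_n\in\partial^cf_n(x)$, then the second term attains it and
$z_n\in\partial^c\tilde f_n(x)$. Thus $\tilde f_n$ is a potential with the same
coupling $\pi_n$. If $a_n\leq G_n(0)$, then $z_n\in\partial^c\tilde f_n(0)$,
contrary to $\MB(\eps_n)<R_n$. Hence $a_n>G_n(0)$, and every $x\in\Omega$ with
$z_n\in\partial^cf_n(x)$ satisfies
\[
c_{z_n}(x)=f_n(x)-a_n<G_n(x)-G_n(0)=g_n(x).
\]

The part of $Q$ that $\pi_n$ sends to $z_n$ is therefore dominated by
$Q|_{E_n}$. Its mass $\eps_n$ tends to $\tau=Q(H_v)$, so by
Lemma~\ref{lem:expansion}~(i) it converges to $Q|_{H_v}$ in total variation.
The restriction $\gamma_n$ of $\pi_n$ to $\Omega\times Y$ then satisfies the
assumptions of Lemma~\ref{lem:expansion}~(ii), and
\[
\tau-kR_n^{-\alpha}=\eps_n\leq Q(E_n)=\tau-R_n^{-\alpha}(\kappa_v+o(1)).
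\]
This contradicts $k<\kappa_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The proof of Theorem~\ref{thm:metric} gives $D^-\geq\tau>0$, so the sets
$\partial^cf(0)$ are nonempty by Lemma~\ref{lem:lower}. Suppose that
$(\tau-\eps_n)\MB(\eps_n)^\alpha>k>\max\{\kappa,0\}$ for some
$\eps_n\uparrow\tau$. Then there are potentials $f_n$ at level $\eps_n$ and
points $z_n\in\partial^cf_n(0)$ with $(\tau-\eps_n)\|z_n\|^\alpha>k$. In
particular $\|z_n\|\to\infty$, and Lemma~\ref{lem:biasup} is contradicted. The
upper limit in the theorem is thus at most $\max\{\kappa,0\}$. The matching
lower bound is trivial if $\kappa\leq0$, and follows from
Lemma~\ref{lem:biaslow} if $\kappa>0$. Finally, if $\MB(\tau)=\infty$, then
Lemma~\ref{lem:biasup} with $\eps_n=\tau$ gives $\kappa\geq0$.
\end{proof}

\section{Proof of the two technical lemmas}\label{app:technical}

\begin{proof}[Proof of Lemma~\ref{lem:horosphere}]
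We use the standard argument that porous sets are negligible. Let
$b=\lim_nb_{z_n}$, let $b(x)=0$ and let $0<r<1/2$. For large $n$, let $x_n$ be
the point at distance $r$ from $x$ on a geodesic from $x$ to $z_n$. Then
$b_{z_n}(x_n)=b_{z_n}(x)-r$. A limit point $x'$ of $\{x_n\}$ satisfies
$\rho(x,x')=r$ and $b(x')=-r$. As $b$ is $1$-Lipschitz, it is negative on
$\B_r(x')$. Moreover,
\[
\B_r(x')\subset\B_{2r}(x)\subset\B_{4r}(x').
\]
If $C$ is a doubling constant for centers in $\B_1(x)$, it follows that
\[
\mathfrak m(\B_{2r}(x)\cap\{b\neq0\})\geq\mathfrak m(\B_r(x'))
\geq C^{-2}\,\mathfrak m(\B_{2r}(x)).
\]
Thus no point of $\{b=0\}$ is a density point of this set. For a locally
doubling measure, almost every point of a Borel set is a density point of it
\citep[Section~3.4]{HKST}. Hence $\mathfrak m(b=0)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steep}]
Let $A=[-r,r]^d$. For $w\neq0$, every $\zeta\in\partial h(w)$ satisfies
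$\|\zeta\|\geq(h(w)-h(0))/\|w\|$. By \ref{A3}, the essential infimum $m(z)$ of
$\|\nabla c_z\|$ on $A$ tends to infinity as $z\to\infty$. A convex function
$\varphi$ on $\R$ has at most two intervals of monotonicity, so
$\int_{\{|\varphi|\leq t\}}|\varphi'|\leq4t$. Applying this to $c_z$ on the
lines parallel to the coordinate axes, we get
\[
m(z)\,\Leb_d(A\cap\{|c_z|\leq t\})
\leq\sum_{i=1}^d\int_{A\cap\{|c_z|\leq t\}}|\partial_ic_z|\,d\Leb_d
\leq4td(2r)^{d-1}.
\]
Since $Q\ll\Leb_d$, this implies $Q(A\cap\{|c_z|\leq t\})\to0$. Letting
$r\to\infty$ completes the proof.
\end{proof}

\end{document}
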